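# ON FINITE STATE MARKOV GAMES WITH COMPACT CONTROL SETS

Claude

*Autonomous unpublished manuscript*

**1.** This paper deals with the average gain per step in a finite state Markov chain controlled by two opponents with compact control sets. Gains and transitions are jointly continuous throughout, and "value" means uniform value (Section 2).

For one controller it was proved in [1] that a stationary optimal strategy exists in two cases: (i) every stationary strategy produces a single ergodic class; (ii) at each state $x$ the convex hull $Y_x$ of the available transition vectors is a polytope. We determine how far conditions of these two kinds reach when there is an opponent.

In [2] the value was shown to exist for finite control sets. For compact control sets it is known to exist under ergodicity assumptions (see [3]), for games with one nonabsorbing state [4], for recursive games [5], and for separable transitions definable in an o-minimal structure [6]. In [7] a four-state game was constructed whose discounted values diverge, and it was observed that such divergence requires four states. Further examples are given in [8] and [9].

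Call a compact convex set *smooth* if, within its affine hull, each boundary point has only one supporting hyperplane. We obtain the following results.

(i) If every pair of pure stationary strategies produces at most three ergodic classes, then the value exists. If there are at most two, both players have randomized stationary $\varepsilon$-optimal strategies (Section 3). By the examples in [7] and [10], neither number can be raised.

(ii) All games whose sets $Y_x$ are affinely isomorphic to a given compact convex set $K$ have a value if and only if $K$ is smooth (Section 4). Thus the polytope condition of [1] survives for at most two extreme points and fails for every other polytope, while an ellipsoid of any dimension is admissible.

(iii) The value can fail to exist even if each player, against every stationary strategy of the other, faces a problem satisfying the polytope condition (Section 4).

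The positive statements follow from one theorem. It covers all three-state games, and also all games in which at most one $Y_x$ is nonsmooth. For jointly continuous data the latter case extends the existence theorem of [4].

The proof uses the operator approach of [11] and the adaptive strategy of [2]. The examples use the mechanism of [7]–[9], in which two states exchange the process at a small risk of absorption. What is added is its realization at an arbitrary corner, and with polyhedral best-reply problems.

**2.** Let $X$ be a finite set. At state $x$ the players simultaneously choose controls $a\in A_x$ and $b\in B_x$ from nonempty compact metric spaces. Player 1 receives $q_x(a,b)$ from Player 2, and the next state has distribution $p_x(\cdot|a,b)$. These functions are continuous, and we normalize $|q_x|\le1$. Let $Y_x$ be the convex hull of the vectors $p_x(\cdot|a,b)$.

A strategy chooses a mixed control as a measurable function of all past states and controls. It is *stationary* if this choice depends only on the current state. For strategies $\pi,\sigma$ of the two players put
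$$W_x^N(\pi,\sigma)=\frac1N\,\mathbf E_x^{\pi,\sigma}\sum_{t=1}^Nq_{x_{t-1}}(a_t,b_t).$$
We say that $\pi$ *secures* $w\in\mathbb R^X$ if $\liminf_N\inf_\sigma W^N_x(\pi,\sigma)\ge w_x$ for all $x$. Likewise $\sigma$ secures $w$ if $\limsup_N\sup_\pi W^N_x(\pi,\sigma)\le w_x$ for all $x$. A vector $v$ is the *value* if, for each $\varepsilon>0$, Player 1 can secure $v-\varepsilon$ and Player 2 can secure $v+\varepsilon$. Strategies that do so are *$\varepsilon$-optimal*.

We write $yu=\sum_zy(z)u_z$, use the maximum norm, and usually omit the arguments $a,b$. Let $\operatorname{val}$ denote the value in mixed controls of a continuous function on $A_x\times B_x$. Set
$$\Delta_xu=\sum_zp_x(z)(u_z-u_x),\qquad F_x(u)=\operatorname{val}(q_x+\Delta_xu).$$
The function $F_x$ is Lipschitz and nondecreasing in each difference $u_z-u_x$. Moreover,
$$|F_x(u)-\operatorname{val}\Delta_xu|\le1,\qquad |F_x(cu)-cF_x(u)|\le|c-1|\quad(c>0).\tag{1}$$

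Let $v^s$ be the normalized discounted value for the discount factor $s/(s+1)$. By Shapley's theorem (see [6]), it is the fixed point of the monotone contraction $w\mapsto(sw+F(sw))/(s+1)$. Hence
$$F(sv^s)=v^s,\qquad\text{and}\qquad F(sw)\ge w\ \text{ implies }\ v^s\ge w.\tag{2}$$
Discounted gains are weighted means of the $W^N$. Therefore, if the value exists, $v^s$ converges to it as $s\to\infty$.

A nonempty set $R\subset X$ is a *class* if there are vectors $y_x\in Y_x$, $x\in R$, that are concentrated on $R$ and form an irreducible matrix. The class is *branching* if, for some $x\in R$, two vectors of $Y_x$ have linearly independent restrictions to $X\setminus R$. If a class $R\ne X$ is not branching, then for each $x\in R$ there is a probability vector $e_x$, concentrated on $X\setminus R$, such that
$$p_x(z)=p_x(X\setminus R)\,e_x(z),\qquad z\notin R.\tag{3}$$
The players can then affect the probability of leaving $R$ from $x$, but not the destination. If $p_x(X\setminus R)\equiv0$, any such $e_x$ will do.

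**3.** We begin with three lemmas. The first is the marginal value theorem of Mills, in the form used in [11].

**Lemma 1.** *For continuous $f,g$ on $A_x\times B_x$, the limit of $\operatorname{val}(f+sg)$ as $s\to\infty$ exists. It is $+\infty$, finite or $-\infty$ according as $\operatorname{val}g$ is positive, zero or negative.*

**PROOF.** Only the case $\operatorname{val}g=0$ needs an argument. Let $O_1,O_2$ be the sets of optimal mixed controls for $g$, and let $\alpha_s$ be optimal for Player 1 in $f+sg$. The weak limit points of $\alpha_s$ lie in $O_1$, and $\operatorname{val}(f+sg)\le f(\alpha_s,\beta)$ for $\beta\in O_2$. So the upper limit is at most $\max_{O_1}\min_{O_2}f$. Symmetrically, the lower limit is at least $\min_{O_2}\max_{O_1}f$, and the two limits coincide.

The next lemma is a simple case of the construction in [2].

**Lemma 2.** *Let $h,w\in\mathbb R^X$ and $\delta>0$, and suppose that $\lim_{s\to\infty}F_x(h+sw)>w_x-\delta$ for all $x$. Then Player 1 can secure $w-3\delta$. A stationary strategy suffices if each $\Delta_xw$ either has positive value or does not change sign.*

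**PROOF.** For all large $s$ there is a mixed control $\alpha=\alpha(x,s)$ with
$$(q_x+\Delta_xh+s\Delta_xw)(\alpha,b)\ge w_x-\delta,\qquad b\in B_x.\tag{4}$$
Put
$$\xi_t=q_{x_{t-1}}(a_t,b_t)+h_{x_t}-h_{x_{t-1}}-w_{x_{t-1}}+2\delta,$$
and let $\Lambda$ bound $|\xi_t|$. For a large $M>\max(2\Lambda,1/\delta)$ define $m_0=M$ and $m_t=\max(M,m_{t-1}+\xi_t)$. At step $t$ let Player 1 use $\alpha(x_{t-1},\lceil m^2\rceil)$, where $m=m_{t-1}$. Conditionally on the past, (4) gives
$$\mathbf E(w_{x_t}-w_{x_{t-1}})\ge(\delta-\mathbf E\xi_t)m^{-2}-O(m^{-4}).$$
Also $1/m-1/m_t\ge\xi_tm^{-2}-O(m^{-3})$. So, for large $M$, the bounded process $w_{x_t}-1/m_t$ has conditional mean increments at least $\delta/(2m_{t-1}^2)$.

It follows that $\mathbf Ew_{x_t}\ge w_{x_0}-\delta$. It also follows that the expected number of times at which $m_t=M$ is bounded independently of $\sigma$. Since
$$\xi_t\ge m_t-m_{t-1}-\Lambda\mathbf 1\{m_t=M\},$$
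the sums $\mathbf E\sum_{t\le N}\xi_t$ are bounded below uniformly in $N$ and $\sigma$. Thus $w-3\delta$ is secured.

Under the additional assumption, one control $\alpha(x)$ satisfies (4) for all large $s$. If $\operatorname{val}\Delta_xw>0$, take a control optimal for $\Delta_xw$. If $\Delta_xw\ge0$, take any one $\alpha(x,s)$. If $\Delta_xw\le0$, take a weak limit point of the $\alpha(x,s)$. This stationary strategy makes $w_{x_t}$ a submartingale. Summing (4) over time with $s$ fixed shows that it secures $w-\delta$.

The union of two intersecting classes is a class, as one sees by averaging the two vectors at each common state. Hence the maximal classes contained in a set $C$ are disjoint.

**Lemma 3.** *Suppose $C\ne X$ contains no branching class. For the maximal classes in $C$ choose $e_x$ as in (3), taking it concentrated outside $C$ whenever the choice is free. Then there is a vector $\psi$, zero outside $C$ and constant on each of these classes, such that $e_x\psi-\psi_x\ge1$ at the states of these classes and $\Delta_x\psi\ge1$ at the other states of $C$.*

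**PROOF.** Divide $C$ into cells, namely the maximal classes and the remaining single points. The *exits* of a class $R$ are the vectors $e_x$, $x\in R$. The exits of a remaining point $x$ are all vectors of $Y_x$.

We claim that every nonempty family of cells contains a cell all of whose exits give positive mass to the complement of the union of the family. Otherwise choose for each cell of the family an exit concentrated on this union. This defines a Markov chain on the cells. Let $R'$ be the union of the cells in one of its ergodic classes.

Then $R'$ is a class. Indeed, at the remaining points use the chosen exits. In a cell $R$ use the vectors that make it a class, but at the state whose exit was chosen average with a vector that can leave $R$. Such a vector exists because this exit is concentrated on $C$. Since $e_x(R)=0$, the class $R'$ lies in none of the maximal classes, a contradiction.

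By the claim and compactness, there are $\rho\in(0,1]$ and an ordering $S_1,S_2,\dots$ of the cells such that each exit of $S_j$ gives mass at least $\rho$ to $(X\setminus C)\cup S_1\cup\dots\cup S_{j-1}$. Consider the function equal to $1$ outside $C$ and to $(\rho/2)^j$ on $S_j$. Its mean under an exit of $S_j$ is at least $2(\rho/2)^j$. Subtracting $1$ and multiplying by a large constant gives $\psi$.

**Theorem 1.** (a) *Suppose there do not exist three pairwise disjoint classes of which at least one is branching. Then the value exists, and both players have stationary $\varepsilon$-optimal strategies for every $\varepsilon>0$.*

(b) *Suppose there do not exist four pairwise disjoint classes of which at least two are branching. Then the value exists.*

**PROOF.** Choose $s_n\to\infty$ so that $v^{s_n}$ converges to some $v$ and, for $u^n=s_nv^{s_n}$, all differences $u^n_z-u^n_x$ converge in $[-\infty,\infty]$. We show that Player 1 can secure $v$ to any accuracy, with a stationary strategy in case (a). This suffices, because exchanging the players and replacing $q$ by $-q$ changes $v^s$ to $-v^s$ and preserves the classes.

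Put two states in the same *layer* if their difference has a finite limit. Number the layers $C_1,\dots,C_r$ from lowest to highest. After changing $u^n$ by $o(1)$ we have
$$u^n_x=\tau^n_i+h^0_x\quad(x\in C_i),\qquad \tau^n_{i+1}-\tau^n_i\to\infty,\qquad u^n/s_n\to v,\qquad F(u^n)\to v.\tag{5}$$
The vector $v$ is constant on each layer and nondecreasing from layer to layer. By (1), $\operatorname{val}\Delta_xu^n$ is bounded, and so $\operatorname{val}\Delta_xv=0$. If $r=1$, Lemma 2 applies with $h=h^0$, $w=v$ and any $\delta>0$. Assume that $r\ge2$.

For $x\in C_1$ some pair of controls keeps the process in $C_1$, since otherwise compactness would give $F_x(u^n)\to+\infty$. So $C_1$ contains a class, and similarly so does $C_r$. Therefore the union of the *inner* layers $C_2,\dots,C_{r-1}$ contains no branching class in case (a), and no two disjoint branching classes in case (b).

Call an inner layer *ordinary* if it contains no branching class. At most one inner layer is not ordinary. If there is one, denote it by $C_k$, and let $D$ be the union of the layers $C_j$, $j\le k$, on which $v$ has the same value as on $C_k$. Otherwise let $D=\varnothing$. In case (a) we always have $D=\varnothing$.

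We now construct the vector $w$ for Lemma 2. Fix $0<\varepsilon<1/(2r)$ and put
$$\Phi_n(\tau)=\tau+\varepsilon\sum_{j=1}^r|\tau-\tau_j^n|,\qquad c_i=1+\varepsilon(2i-r-1).$$
All slopes of $\Phi_n$ exceed $1/2$, and $|c_i-1|\le r\varepsilon$. For large $n$, convexity gives
$$\Phi_n(\tau)-\Phi_n(\tau^n_i)\ge c_i(\tau-\tau^n_i)+\varepsilon|\tau-\tau_i^n|.\tag{6}$$

For each ordinary layer $C_i$ take $\psi^i$ from Lemma 3, and let $\psi$ be the sum of these vectors. Choose $L_n\to\infty$ with $L_n=o(\tau^n_{i+1}-\tau^n_i)$ for every $i$. Define $w^n$ by
$$s_nw^n_x=\begin{cases}\Phi_n(\tau^n_i)+L_n\psi_x,&x\in C_i\setminus D,\\ \Phi_n(\tau^n_k),&x\in D.\end{cases}$$
For all large $n$ we have $\|w^n-v\|<3r\varepsilon$, and
$$w^n_x<w^n_z\quad\text{if $z$ is in a higher layer than $x$, unless both are in $D$.}\tag{7}$$

If $x$ lies in an ordinary layer $C_i$ outside $D$, then for all $z$ and large $n$
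$$s_n(w^n_z-w^n_x)\ge c_i(u^n_z-u^n_x)+L_n(\psi^i_z-\psi^i_x)-4\|h^0\|.\tag{8}$$
This is immediate for $z\in C_i$. For $z\in C_j$, $j\ne i$, we have $s_nw^n_z\ge\Phi_n(\tau^n_j)-L_n\|\psi\|$, and the last term of (6) absorbs all terms of order $L_n$.

Finally, for large $n$,
$$w^n_z-w^n_x>c_k(v_z-v_x),\qquad x\in D,\ z\notin D.\tag{9}$$
If $v_z\ne v_x$, this follows by dividing (6) by $s_n$ and passing to the limit. If $v_z=v_x$, then $z$ lies above $C_k$ and (7) applies.

**Lemma 4.** *Let $w=w^N$ with $N$ sufficiently large, and let $h$ be any vector equal to $h^0$ outside $D$. Then for $x\notin D$ we have $\lim_sF_x(h+sw)\ge v_x$, and $\Delta_xw$ has positive value or does not change sign.*

**PROOF.** First let $x$ belong to an ordinary layer but to no class contained in that layer. By (8), Lemma 3 and the boundedness of $\operatorname{val}\Delta_xu^n$,
$$s_N\operatorname{val}\Delta_xw^N\ge L_N-O(1)>0.$$
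The limit in question is then $+\infty$.

In the other cases $x$ belongs to a set $R$ that is $C_1$, $C_r$, or a maximal class in an ordinary layer. This set is disjoint from $D$, and $w$ is constant on it. The function
$$f(d)=\operatorname{val}\Big[q_x+\sum_{z\in R}p_x(z)(h^0_z-h^0_x)+d\,p_x(X\setminus R)\Big]$$
is nondecreasing. We have $F_x(h+sw)\ge f(-\infty)$ for all $s$, and $v_x\le f(+\infty)$ by (5).

If $R=C_r$, then $F_x(u^n)\to f(-\infty)$, so that $f(-\infty)=v_x$. Also $\Delta_xw\le0$ by (7).

If $R=C_1$, then (7) gives $\Delta_xw\ge0$ and $F_x(h+sw)\to f(+\infty)$.

If $R$ is a maximal class in an ordinary layer, then by (3)
$$\Delta_xw=p_x(X\setminus R)(e_xw-w_x),\qquad F_x(u^n)=f(d_n),\quad d_n=e_xu^n-u^n_x.$$
In particular $\Delta_xw$ does not change sign. If $d_n$ is unbounded below, then $f(-\infty)=v_x$. If it is bounded below, then (8) and Lemma 3 give $e_xw>w_x$ for large $N$, so that $F_x(h+sw)\to f(+\infty)$. This proves Lemma 4.

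Fix such a $w$, satisfying also (7), (9) and $\|w-v\|<3r\varepsilon$.

**Lemma 5.** *If $D\ne\varnothing$, there is a vector $h$, equal to $h^0$ outside $D$, such that $\lim_sF_x(h+sw)\ge v_x-3r\varepsilon$ for $x\in D$.*

**PROOF.** Suppose first that $C_1\subset D$. By (7), $w$ is strictly larger outside $D$ than on $D$. Take $h=u^n$ on $D$, where $F(u^n)\ge v-\varepsilon$. Then $F_x(h+sw)\ge F_x(u^n)$ for $x\in D$ and large $s$, as required.

Now suppose that $D$ consists of inner layers. Then $D\setminus C_k$ contains no branching class. Let $\bar v,\bar w$ be the values of $v,w$ on $D$, and put $c=c_k$ and $\gamma=\bar v-3r\varepsilon$. By (9) there are vectors $\omega',\omega$, zero on $D$, such that
$$c(v_z-\bar v)<\omega'_z<\omega_z<w_z-\bar w,\qquad z\notin D.\tag{10}$$
For $x\in D$ it follows that $\operatorname{val}\Delta_x\omega\ge\operatorname{val}\Delta_x\omega'\ge c\operatorname{val}\Delta_xv=0$. So by Lemma 1 the formula
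$$H_x(g)=\min\Big\{\bar v,\ \lim_{s\to\infty}\operatorname{val}\Big[q_x+\sum_{z\in D}p_x(z)(g_z-g_x)+s\Delta_x\omega\Big]\Big\}$$
defines a map $H:\mathbb R^D\to\mathbb R^D$.

The map $g\mapsto g+H(g)$ is monotone and commutes with the addition of constants, and hence is nonexpansive. Multiplied by $m/(m+1)$ it becomes a contraction, whose fixed point $g^m$ satisfies $H(g^m)=g^m/m$. If $g^m/m\ge\gamma$ for some positive integer $m$, take $h=g^m$ on $D$. The last inequality in (10) then gives the assertion.

Assume instead that $\min_xg^m_x/m<\gamma$ for all $m$. We shall reach a contradiction. Along a subsequence, $g^m-\min_xg^m_x$ converges to some $g\in[0,\infty]^D$. Let $R\neq\varnothing$ be the set on which $g$ is finite. For $x\in R$ put
$$f_x(d,s)=\operatorname{val}\Big[q_x+\sum_{z\in R}p_x(z)(g_z-g_x)+d\,p_x(X\setminus R)+s\Delta_x\omega'\Big].$$
Then
$$\lim_{s\to\infty}f_x(d,s)\le\gamma\qquad\text{for all }x\in R,\ d\in\mathbb R.\tag{11}$$
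To see this, note that $\limsup H_x(g^m)\le\gamma<\bar v$ along the subsequence, and compare the coefficients of $p_x(z)$. The difference $g^m_z-g^m_x$ tends to $g_z-g_x$ on $R$ and to $+\infty$ on $D\setminus R$. Outside $D$ we have $d+s\omega'_z\le s\omega_z$ for large $s$.

We next reduce to the case in which $R$ is a class. For $x\in R$ some vector of $Y_x$ is concentrated on $R$. Otherwise $p_x(X\setminus R)\ge\rho>0$, and $f_x(d,s)\ge d\rho-O(1)$ uniformly in $d,s\ge0$, contrary to (11). By convexity we can choose such a vector whose support contains the supports of all the others. Let $R'$ be an ergodic class of the resulting matrix.

For $x\in R'$, the function $p_x(X\setminus R')$ vanishes wherever $p_x(X\setminus R)$ does. By compactness, for any $d$ and $\eta>0$ there is therefore a $d'$ such that
$$d\,p_x(X\setminus R')\le\eta+\sum_{z\in R\setminus R'}p_x(z)(g_z-g_x)+d'p_x(X\setminus R).$$
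Thus (11) remains true when $R$ is replaced by $R'$ throughout. We make this replacement.

Let $C_j$ be the highest layer meeting $R$, and let $x$ maximize $ch^0-g$ on $R\cap C_j$. For large $n$,
$$c(u^n_z-u^n_x)\le g_z-g_x,\qquad z\in R.\tag{12}$$
On the other hand, (1) and (5) give
$$\liminf_nF_x(cu^n)\ge\bar v-2r\varepsilon>\gamma.\tag{13}$$

Suppose $j=k$. For $z\in D$ the numbers $c(u^n_z-u^n_x)$ are bounded above by some $d\ge0$. For $z\notin D$ they are eventually at most $s_n\omega'_z$, by (10). Together with (12), this gives $F_x(cu^n)\le f_x(d,s_n)$ for large $n$. Then (11) contradicts (13).

Suppose $j<k$. Then $R$ is not branching. With $e_x$ given by (3) for this class, we have for large $n$
$$f_x(d,s)=f_x(d+s\,e_x\omega',0),\qquad F_x(cu^n)\le f_x(d_n,0),\quad d_n=c(e_xu^n-u^n_x).$$
If $e_x\omega'\ge0$, then (11) yields $f_x(d,0)\le\gamma$ for every $d$. If $e_x\omega'<0$, it yields $f_x(-\infty,0)\le\gamma$. In the latter case $d_n\to-\infty$, because $d_n/s_n\to c(e_xv-\bar v)\le e_x\omega'$. Both cases contradict (13), and Lemma 5 follows.

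We return to Theorem 1. By Lemmas 4 and 5, the hypothesis of Lemma 2 holds with $\delta=6r\varepsilon$. Hence Player 1 can secure $v-21r\varepsilon$, and can do so with a stationary strategy when $D=\varnothing$. Since $\varepsilon$ is arbitrarily small, the proof is complete.

Note that a compact convex set is smooth exactly when any two nonnegative affine functions on it with a common zero are linearly dependent. Points and segments are smooth, and no other polytope is.

**Corollary 1.** *The value exists if every pair of pure stationary strategies produces at most three ergodic classes, or if at most one $Y_x$ is nonsmooth. Both players have stationary $\varepsilon$-optimal strategies if every such pair produces at most two ergodic classes, or if all $Y_x$ are smooth.*

**PROOF.** At each state of a class some pair of pure controls keeps the process in that class. So $m$ disjoint classes give a pure stationary pair with at least $m$ ergodic classes.

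If $x$ belongs to a class $R$, the coordinates $y(z)$, $z\notin R$, have a common zero on $Y_x$. When $Y_x$ is smooth, they are multiples of one function. Hence every branching class contains a state with nonsmooth $Y_x$. All the assertions now follow from Theorem 1.

**4.** For the examples we use the states $0,1,2,3$, with respective gains $0,0,1,1$. States $0$ and $3$ are absorbing. A transition from state $1$ is described by a pair $(\mu,\nu)$: the process moves to $2$ with probability $\mu$, moves to $0$ with probability $\nu$, and otherwise stays. At state $2$ the pair $(\mu,\nu)$ gives the probabilities of moving to $1$ and to $3$.

**Lemma 6.** *Let $0<\kappa\le\delta$ and $s>0$. Suppose Player 1 has mixed controls under which, against every control of Player 2, the mean pairs satisfy*
$$s(\kappa\mu-\nu)\ge1\quad\text{at state }1,\qquad s(\kappa\mu-\delta\nu)\le\delta\quad\text{at state }2.\tag{14}$$
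*Then $v^s_1,v^s_2\ge1-2\delta$. If the same holds with the players exchanged and the states $1,2$ exchanged, then $v^s_1,v^s_2\le2\delta$.*

**PROOF.** For $w=(0,\,1-\delta-\kappa,\,1-\delta,\,1)$, the inequalities (14) give $F_1(sw)\ge1$ and $F_2(sw)\ge1-\delta$. Thus $F(sw)\ge w$, and (2) applies. For the second assertion, exchange the players and replace $x$ by $3-x$ and $q$ by $1-q$.

**Theorem 2.** *Let $K$ be a nonempty compact convex set of finite dimension $d$. If $K$ is smooth, every game in which all $Y_x$ are affinely isomorphic to $K$ has a value and stationary $\varepsilon$-optimal strategies. If $K$ is not smooth, there is such a game, with $4(d+2)$ states and gains in $\{0,1\}$ depending only on the state, in which for some $x$*
$$\liminf_{s\to\infty}v^s_x=0,\qquad\limsup_{s\to\infty}v^s_x=1.\tag{15}$$
*In particular, this game has no value.*

**PROOF.** The first assertion is contained in Corollary 1.

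Let $f,g$ be linearly independent nonnegative affine functions on $K$ with a common zero $o$. The closed cone generated by the image of $(f,g)$ is a two-dimensional angle in the positive quadrant. After a linear change of $(f,g)$, we may assume that it is the whole quadrant and that $f+g\le1$.

By convexity, every positive ratio $g/f$ then occurs on $K$. Moving toward $o$ preserves this ratio. So there are points $y_k\to o$ for which $\mu_k=f(y_k)$ and $\nu_k=g(y_k)$ satisfy
$$\nu_k=\mu_k/k!>0,\qquad\mu_{k+1}\le\mu_k/k,\qquad k=1,2,\dots$$

At state $1$ let Player 1 choose a point $y$ among $o$ and the $y_k$ with $k$ odd. At state $2$ let Player 2 choose among $o$ and the $y_k$ with $k$ even. The resulting pair is $(f(y),g(y))$. All other control sets are single points.

Fix $\delta>0$ and an odd $k\ge2/\delta$. Let Player 1 choose $y_k$, and put $\kappa=2/k!$ and $s=1/\nu_k$. The first inequality of (14) is an equality. The second is trivial at $o$. At $y_l$ it holds because
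$$\kappa\mu_l\le\delta\nu_l\quad(l<k),\qquad s\kappa\mu_l=2\mu_l/\mu_k\le\delta\quad(l>k).$$
For even $k$ the same argument applies to Player 2. Since $1/\nu_k\to\infty$, Lemma 6 gives (15) at state $1$.

It remains to give the sets $Y_x$ the prescribed shape. In the game just constructed $p_x=P_x\circ\phi_x$, where $\phi_x:A_x\times B_x\to K$ is continuous and $P_x$ is an affine map from $K$ to the probability vectors. At the absorbing states both maps are constant.

At each state fix controls $a^0,b^0$. Add an isolated point $a^*$ to $A_x$ and a disjoint copy of $K$ to $B_x$. For old controls $a,b$ and $y\in K$ set
$$\phi_x(a^*,b)=\phi_x(a^0,b),\qquad\phi_x(a,y)=\phi_x(a,b^0),\qquad\phi_x(a^*,y)=y.$$
In every one-step game the old optimal mixed controls remain optimal, so $F$ is unchanged. Now $\phi_x$ maps onto $K$.

Finally, choose an injective affine map $J$ from $K$ to the probability vectors on $\{1,\dots,d+1\}$. Replace each state $x$ by states $(x,i)$, $0\le i\le d+1$, with the same controls and gain. Given $y=\phi_x(a,b)$, the next state is, with probability $1/2$ each,

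- $(z,0)$, where $z$ has distribution $P_x(y)$;
- $(x,i')$, where $i'$ has distribution $J(y)$.

This transition vector is an injective affine function of $y$, so every $Y_{(x,i)}$ is affinely isomorphic to $K$. By (2), the new discounted value at $(x,i)$ with parameter $2s$ equals the old $v^s_x$. Hence (15) persists, and the proof is complete.

**Corollary 2.** *The assumption that every $Y_x$ has at most $m$ extreme points guarantees a value if and only if $m\le2$.*

One might try to retain the polytope condition by imposing it on each player separately. A stationary strategy of one player leaves the other with a controlled Markov process. If its transition sets have polytopes as convex hulls, then Theorem 2 of [1] provides a stationary optimal reply. Even this does not imply the existence of a value.

**Theorem 3.** *There is a four-state game satisfying (15) at some state, in which each $Y_x$ is a point or a triangle, and in which every stationary strategy of either player leaves the other with transition sets whose convex hulls are polytopes.*

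**PROOF.** Use the four states above and put $a_k=1/k!$ for $k\ge2$. At state $1$, Player 1 chooses either a number $a\in\{0\}\cup\{a_k:k\text{ odd}\}$ or one of three isolated controls I, II, III. Player 2 chooses a column. The pairs $(\mu,\nu)$ are as follows.

| | first column | second column |
|---|---|---|
| $a$ | $(a,0)$ | $(1/4,a^2)$ |
| I | $(0,0)$ | $(0,0)$ |
| II | $(0,0)$ | $(1/2,0)$ |
| III | $(0,1)$ | $(0,1)$ |

At state $2$ use the same table with $k$ even, with Player 2 choosing the row and Player 1 the column. In these coordinates both $Y_1$ and $Y_2$ are the triangle with vertices $(0,0)$, $(1/2,0)$, $(0,1)$.

Against a mixed row, the column player has at most two transition vectors. If the second column is used with probability $\theta$, the row player has the pairs
$$(0,0),\qquad(\theta/2,0),\qquad(0,1),\qquad\big((1-\theta)a+\theta/4,\ \theta a^2\big).$$
For $\theta=0$ their convex hull is a triangle. For $\theta>0$ the triangle spanned by the first three contains the fourth for all but finitely many $a$. The hull is therefore always a polygon.

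Fix $0<\delta<1$ and an odd $k\ge16/\delta^2$. Let Player 1 use $a_k$ at state $1$ and $\theta=\delta a_k$ at state $2$. Put $\kappa=8a_k^2$ and $s=1/(\kappa a_k)$. At state $1$, the quantity $s(\kappa\mu-\nu)$ equals $1$ in the first column and $1/(8a_k)\ge1$ in the second.

At state $2$, the rows I, II, III and the rows $a\le a_{k+1}$ give $\mu\le a_{k+1}+\theta/2\le\delta a_k$, whence $s\kappa\mu\le\delta$. The remaining rows have $a\ge a_{k-1}=ka_k$ and $\mu\le2a$, whence
$$\kappa\mu\le16a_k^2a\le\delta^2a_ka^2=\delta\nu.$$
Thus (14) holds. For even $k$ the same computation applies to Player 2, and Lemma 6 gives (15).

**REMARK.** The numbers in Theorem 1 and Corollary 1 cannot be improved. The Big Match [10] has three states, one nonsmooth $Y_x$ and one branching class, and its maximizer has no stationary $\varepsilon$-optimal strategy for small $\varepsilon$. The game of Theorem 3 has four states, two nonsmooth $Y_x$, at most two disjoint branching classes, and no value. We do not claim that the hypotheses of Theorem 1 are necessary for each individual family $(Y_x)$.

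#### REFERENCES

[1] E. A. FAINBERG, *On controlled finite state Markov processes with compact control sets*, Theory Probab. Appl., 20, 4 (1976), pp. 856–862.

[2] J.-F. MERTENS AND A. NEYMAN, *Stochastic games*, Internat. J. Game Theory, 10 (1981), pp. 53–66.

[3] A. HOCHART, *An accretive operator approach to ergodic zero-sum stochastic games*, arXiv:1708.05632.

[4] J.-F. MERTENS, A. NEYMAN AND D. ROSENBERG, *Absorbing games with compact action spaces*, Math. Oper. Res., 34 (2009), pp. 257–262.

[5] X. LI AND S. SORIN, *Uniform value for recursive games with compact actions*, arXiv:1604.03610.

[6] J. BOLTE, S. GAUBERT AND G. VIGERAL, *Definable zero-sum stochastic games*, Math. Oper. Res., 40 (2015), pp. 171–191.

[7] G. VIGERAL, *A zero-sum stochastic game with compact action sets and no asymptotic value*, Dyn. Games Appl., 3 (2013), pp. 172–186.

[8] B. ZILIOTTO, *Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$*, Ann. Probab., 44 (2016), pp. 1107–1133.

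[9] S. SORIN AND G. VIGERAL, *Reversibility and oscillations in zero-sum discounted stochastic games*, J. Dyn. Games, 2 (2015), pp. 103–115.

[10] D. BLACKWELL AND T. S. FERGUSON, *The big match*, Ann. Math. Statist., 39 (1968), pp. 159–163.

[11] D. ROSENBERG AND S. SORIN, *An operator approach to zero-sum repeated games*, Israel J. Math., 121 (2001), pp. 221–246.
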